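# Non-convergence of Adam in multi-class classification for all non-summable learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adam optimizer can fail to converge if its learning rates do not tend to zero. The known positive results suggest a remedy: let the learning rates decay, and take the second moment parameter $\beta$ close to one or the mini-batch size $J$ large. We prove that this remedy fails for the softmax cross-entropy loss with at least three classes. For ridge-penalized multinomial logistic regression on any training set, and for ridge-penalized deep networks with almost any data distribution on a finite input set, the following holds for almost all penalty strengths. If $(1-\beta)/J$ is small enough, then no bounded non-summable sequence of learning rates makes Adam converge, although minimizers exist. For the usual decaying schedules the iterates tend to infinity almost surely. For arbitrary real analytic architectures, with or without a penalty, we show that the output biases diverge unless the other parameters leave a prescribed ball, and we determine the speed of divergence.

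## 1 Introduction

Classifiers based on artificial neural networks (ANNs), including language models, are usually trained by applying the Adam optimizer [11] to the softmax cross-entropy loss. It is therefore a basic question for which learning rates $\gamma_n$ this procedure converges.

Dereich, Graeber, and Jentzen [6] showed that the adaptivity of Adam does not replace learning rate decay. For quadratic problems, and for deep ANNs with the squared loss and positive optimal risk, Adam with a fixed mini-batch size has no random limit in mean square unless $\gamma_n\to0$. For decaying learning rates there are positive results. On strongly convex problems the error of Adam is bounded by a multiple of $(1-\beta)/J+\sqrt{\gamma_n}$ for large $J$ [4, 5], and under a coercivity condition Adam converges to a slightly biased limit [7].

One may thus expect Adam to converge once the learning rates decay and $(1-\beta)/J$ is small. We show that in multi-class classification this is false for almost all data, because Adam has no equilibrium to which it could converge. We work in the following framework.

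**Setting 1.1.** Let $d\in\mathbb N$, let $K\ge3$ be an integer, let $\mathcal X$ be a finite set, and let $\mathcal Z=\mathcal X\times\{1,\dots,K\}$. Let $\mathcal N(\cdot,x)\colon\mathbb R^d\to\mathbb R^K$, $x\in\mathcal X$, and $P\colon\mathbb R^d\to\mathbb R$ be real analytic with at most polynomially growing first derivatives. Let $\lambda>0$. For $\theta=(w,b)\in\mathbb R^d\times\mathbb R^K$ let
$$p_k(\theta,x)=\frac{\exp(\mathcal N_k(w,x)+b_k)}{\sum_{l=1}^K\exp(\mathcal N_l(w,x)+b_l)},\qquad \ell(\theta,(x,y))=-\log p_y(\theta,x)+\lambda P(w).$$
Let $\mu$ be a distribution on $\mathcal Z$ under which each class $k$ has probability $\pi_k>0$. Let $Z_{n,j}$, $(n,j)\in\mathbb N^2$, be i.i.d. with law $\mu$, and let $\mathcal L(\theta)=\mathbb E[\ell(\theta,Z_{1,1})]$.

Fix $\alpha\in[0,1)$, $\beta_*\in(\alpha^2,1)$, and $\varepsilon>0$. Let $\beta\in[\beta_*,1)$ and $J\in\mathbb N$. Let $(\gamma_n)_{n\in\mathbb N}\subseteq[0,\infty)$ be bounded with $\Gamma_n=\gamma_1+\dots+\gamma_n\to\infty$. Let $\Theta_0$ be independent of the data. Define $G_n(\theta)=\frac1J\sum_{j=1}^J\nabla_\theta\ell(\theta,Z_{n,j})$, $\mathbb M_0=\mathbb V_0=0$, and, componentwise,
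$$\mathbb M_n=\alpha\mathbb M_{n-1}+(1-\alpha)G_n(\Theta_{n-1}),\qquad \mathbb V_n=\beta\mathbb V_{n-1}+(1-\beta)G_n(\Theta_{n-1})^2,$$
$$\Theta_n=(w_n,b_n)=\Theta_{n-1}-\gamma_nu_n,\qquad u_n=\frac{(1-\alpha^n)^{-1}\mathbb M_n}{\varepsilon+[(1-\beta^n)^{-1}\mathbb V_n]^{1/2}}.$$

Here $b$ collects the output biases, which as usual are not penalized, and $w$ collects all other parameters. The set $\mathcal X$ may consist of the training inputs, or of all token sequences of a given length. The phrase "almost every $(\mu,\lambda)$" refers to Lebesgue measure on the product of the probability simplex over $\mathcal Z$ with $(0,\infty)$. The updates $u_n$ are bounded, so for summable learning rates Adam converges trivially.

### 1.1 Non-convergence of Adam for multinomial logistic regression

Our first result concerns a convex problem and holds for every training set in which all classes occur.

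**Theorem 1.2** (Non-convergence for logistic regression)**.** *In Setting 1.1 let $\mathcal X\subseteq\mathbb R^m$, let $\mathcal N(w,x)=wx$ for $w\in\mathbb R^{K\times m}$, and let $P(w)=\frac12\|w\|^2$. For every $\mu$ and all but countably many $\lambda$ there exists $\delta_0>0$ such that the following holds for all $\beta,J$ with $(1-\beta)/J<\delta_0$, all $\Theta_0$, and all $(\gamma_n)$.*

*(i) There is no event of positive probability on which $\Theta_n$ converges in probability. In particular, $\mathbb P(\Theta_n\text{ converges})=0$ and*
$$\inf_{\vartheta\colon\Omega\to\mathbb R^{d+K}\text{ measurable}}\ \limsup_{n\to\infty}\mathbb E\big[\min\{1,\|\Theta_n-\vartheta\|\}\big]>0.\tag{1.1}$$

*(ii) If $\gamma_n\log n\to0$, then almost surely $\liminf_{n\to\infty}\|\Theta_n\|/\Gamma_n>0$.*

The condition on $(\beta,J)$ covers all mini-batch sizes if $\beta$ is close to one, and all $\beta\in[\beta_*,1)$ if the mini-batches are large. Item (ii) covers $\gamma_n=cn^{-r}$ for all $r\in(0,1]$ and shows that the iterates then have no accumulation point.

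### 1.2 Non-convergence of Adam for deep ANN classifiers

The same conclusion holds for networks of any depth and width.

**Theorem 1.3** (Non-convergence for deep ANNs)**.** *In Setting 1.1 let $\mathcal X\subseteq\mathbb R^m$ and $P(w)=\frac12\|w\|^2$. Let $\mathbb A\colon\mathbb R\to\mathbb R$ be real analytic with $\mathbb A$ and $\mathbb A'$ bounded, and let*
$$\mathcal N(w,x)=W_L\,\mathbb A\big(W_{L-1}\cdots\mathbb A(W_1x+B_1)\cdots+B_{L-1}\big),\qquad w=(W_1,B_1,\dots,W_{L-1},B_{L-1},W_L).$$
*Then for almost every $(\mu,\lambda)$ there exists $\delta_0>0$ such that items (i) and (ii) of Theorem 1.2 hold for all $\beta,J$ with $(1-\beta)/J<\delta_0$, all $\Theta_0$, and all $(\gamma_n)$.*

In both theorems $\mathcal L$ attains its minimum, so the divergence is caused by the optimizer. Nothing is assumed about the critical points of $\mathcal L$. They may be degenerate or form singular sets.

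### 1.3 General architectures and the speed of divergence

Our third result allows every architecture in Setting 1.1. This includes residual networks and transformers built from analytic activations, softmax attention, and layer normalization with a positive stabilizer. The case $P=0$ is allowed.

For $(X,Y)\sim\mu$ and $J\in\mathbb N\cup\{\infty\}$ put
$$g_k=p_k(\theta,X)-\mathbb 1_{\{Y=k\}},\qquad \sigma_k=(\mathbb E[g_k^2])^{1/2},\qquad \omega_k=\varepsilon+\sigma_kJ^{-1/2},$$
$$A_J=\sum_{k=1}^K\frac{\mathbb E[g_k^3]}{\sigma_k\omega_k},\qquad S_J(\theta)=\frac{A_J}{\omega_1+\dots+\omega_K}.\tag{1.2}$$
Throughout we write
$$\delta=\mathfrak c(\beta)J^{-3/2},$$
where $\mathfrak c(\beta)>0$ is the Gaussian expectation in (3.1). It satisfies $\mathfrak c(\beta)\sim(1-\beta)/2$ as $\beta\to1$.

**Theorem 1.4** (Divergence of the output biases)**.** *In Setting 1.1, almost every $(\mu,\lambda)$ has the following property. For all $R>0$ and $\eta\in(0,1)$ there exists $\delta_0>0$ such that the following holds for all $\beta,J$ with $(1-\beta)/J<\delta_0$, all $\Theta_0$, and all $(\gamma_n)$.*

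*(i) If $\Theta_n$ converges in probability on an event $E$ to a random vector $(w,b)$, then $\|w\|>R$ almost surely on $E$.*

*(ii) If $\gamma_n\log n\to0$, then almost surely on $\{\limsup_n\|w_n\|<R\}$ there is a critical point $\theta^*$ of $\mathcal L$ with $S_J(\theta^*)\ne0$ such that for all $k$*
$$\limsup_{n\to\infty}|\mathcal L(\Theta_n)-\mathcal L(\theta^*)|\le\eta\qquad\text{and}\qquad\limsup_{n\to\infty}\Big|\frac{b_{n,k}}{\delta\,S_J(\theta^*)\,\Gamma_n}-1\Big|\le\eta .$$

The reason is a count of equations. Adding a constant to all $b_k$ changes neither the loss nor its gradient, so the equilibrium equations have one effective unknown too few. For gradient descent one equation is redundant, because $\sum_k\partial_{b_k}\mathcal L=0$. For Adam the equation for $b_k$ reads approximately $\partial_{b_k}\mathcal L=\delta\,\mathbb E[g_k^3]/(\sigma_k\omega_k)$. Summing over $k$ gives the additional constraint $A_J\approx0$. The central step of our proof, Proposition 4.3, shows that for almost all data $A_J$ is non-zero at *all* critical points simultaneously, whatever the architecture.

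We point out the limits of these results.

- The threshold $\delta_0$ is not explicit, and in Theorem 1.4 it depends on $R$. Proposition 6.2 gives a partial result without any threshold.
- Non-smooth activations are not covered.
- The diverging direction does not affect the predictions in exact arithmetic.
- The assumption $K\ge3$ is needed. For $K=2$ we have $g_1=-g_2$, and Adam conserves $b_1+b_2$.

### 1.4 Literature review

Examples in which Adam approaches a wrong point or diverges are constructed in [9, 13, 16, 18]. They use specially designed losses. The works [18, 19] stress that Adam reaches a neighbourhood of the critical points if the problem is fixed first and $\beta$ is then taken close to one. Our theorems use this order of quantifiers and apply to standard models with almost arbitrary data.

The Adam vector field was introduced in [7]. In [8] it is shown, for regularly decreasing learning rates, that Adam follows the flow of this field and can converge only to its zeros. Lemmas 2.2 and 2.3 below are variants of [8, Corollary 1.10 and Theorem 1.5] for irregular learning rates. That asymmetric noise displaces the zeros is the mechanism behind [13] and the subject of [5]. We show that in classification it removes them. The idea of obtaining non-convergence for deep ANNs from the output biases is taken from [6, Theorem 1.3].

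Gradient descent conserves $\sum_kb_k$; see [12]. That the coordinatewise scaling of Adam breaks the corresponding law for the output weights was pointed out in [15]. Growing output logits are linked to training instabilities in [3, 17].

The closest work is that of Kar [10]. It gives an identity for the one-step change of the mean bias, proves a linear drift for sign descent in a model without inputs, and reports such a drift for Adam in experiments. It also computes a biased fixed point of RMSprop for one rare class, with periodic arrivals and a frozen normalization. To our knowledge, the absence of equilibria and the divergence of Adam itself have not been proved before, even for logistic regression.

### 1.5 Structure of this article

Section 2 relates Adam to its vector field, and Section 3 expands this field for small $(1-\beta)/J$. Section 4 shows that $A_J\ne0$ at all critical points for almost all data. Section 5 proves Theorem 1.4, and Section 6 proves Theorems 1.2 and 1.3. Setting 1.1 is in force throughout, and $C$ denotes constants that may change from line to line.

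## 2 Averaging results for Adam

In this section the hyperparameters and the learning rates are fixed, and constants may depend on them.

### 2.1 The Adam vector field

For $j\in\mathbb N_0$ let $\alpha_j=(1-\alpha)\alpha^j$ and $\beta_j=(1-\beta)\beta^j$. On real sequences $x=(x_j)_{j\ge0}$ we use the inner product $\langle x,x'\rangle_\beta=\sum_j\beta_jx_jx_j'$ and its norm $|x|_\beta$. Put
$$m(x)=\sum_j\alpha_jx_j,\qquad U(x)=\frac{m(x)}{\varepsilon+|x|_\beta}.$$
Since $\alpha^2<\beta$, we have $|m(x)|\le\kappa|x|_\beta$ with $\kappa^2=\sum_j\alpha_j^2/\beta_j<\infty$. Hence $|U|\le\kappa$, and $U$ is Lipschitz with constant $2\kappa/\varepsilon$.

For a bounded real random variable $G$, let $\Phi(G)$ be the expectation of $U$ at a sequence of independent copies of $G$. Define
$$f_i(\theta)=\Phi\big(G_1^{(i)}(\theta)\big),\qquad i=1,\dots,d+K.$$
Then $-f$ is the Adam vector field of [7]. The component $f_{d+k}$ belongs to $b_k$.

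Let $x^{n,i}=(G_n^{(i)}(\Theta_{n-1}),\dots,G_1^{(i)}(\Theta_0),0,0,\dots)$. Then $\mathbb M_n^{(i)}=m(x^{n,i})$ and $\mathbb V_n^{(i)}=|x^{n,i}|_\beta^2$, so
$$|u_n^{(i)}|\le\frac\kappa{1-\alpha},\qquad |u_n^{(i)}-U(x^{n,i})|\le\kappa\big[(1-\alpha^n)^{-1}+(1-\beta^n)^{-1/2}-2\big]\to0.\tag{2.1}$$

Write $D_R=\{(w,b)\colon\|w\|\le R\}$. The cross-entropy has bounded first and second derivatives in the logits. Therefore $\|\nabla_\theta\ell\|\le C(1+\|w\|)^C$, and $\nabla_\theta\ell$ and $f$ are bounded and Lipschitz on each $D_R$. Let $\mathbb F_n$ be the sigma-algebra generated by $\Theta_0$ and the first $n$ mini-batches.

**Lemma 2.1.** *Let $R,\eta>0$. There exist $M,n_0\in\mathbb N$, $C>0$, and uniformly bounded $\mathbb F_n$-measurable random vectors $\xi_n$, with $\mathbb E[\xi_n|\mathbb F_{n-M}]=0$ for $n>M$, such that for all $n\ge n_0$ it holds on $\{\Theta_{n-1}\in D_R\}$ that*
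$$\|u_n-f(\Theta_{n-1})-\xi_n\|\le\eta+C\max_{1\le j\le M}\|\Theta_{n-j}-\Theta_{n-1}\|.$$

*Proof.* Define $f^M$ like $f$, but with all sequence entries of index $j\ge M$ set to zero. Put $\xi_n=0$ for $n\le M$. For $n>M$ put
$$\tilde x^{n,i}=\big(G_n^{(i)}(\Theta_{n-M}),\dots,G_{n-M+1}^{(i)}(\Theta_{n-M}),0,\dots\big),\qquad \xi_n^{(i)}=U(\tilde x^{n,i})-f_i^M(\Theta_{n-M}).$$
The mini-batches occurring here are independent of $\mathbb F_{n-M}$, so $\mathbb E[\xi_n|\mathbb F_{n-M}]=0$.

On $\{\Theta_{n-1}\in D_R\}$, (2.1) gives $\|w_{n-1-j}\|\le R+Cj$ and thus $|x_j^{n,i}|\le C(1+j)^C$. Hence the entries of $x^{n,i}$ with $j\ge M$ have arbitrarily small $|\cdot|_\beta$-norm if $M$ is large. Likewise $f^M\to f$ uniformly on $D_R$.

For fixed $M$, the first $M$ entries of $x^{n,i}-\tilde x^{n,i}$ are bounded by $C\max_{j\le M}\|\Theta_{n-j}-\Theta_{n-1}\|$. So is $f^M(\Theta_{n-M})-f^M(\Theta_{n-1})$. The claim now follows from (2.1) and the Lipschitz continuity of $U$. ∎

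### 2.2 Limit points and an asymptotic chain rule

**Lemma 2.2.** *If $\Theta_n\to\vartheta$ in probability on an event $E$, then $f(\vartheta)=0$ almost surely on $E$.*

*Proof.* We may assume that $\|\vartheta\|<R$ on $E$. Let $\eta>0$. Lemma 2.1 and bounded convergence give
$$\limsup_n\mathbb E\big[\mathbb 1_E\|u_n-\xi_n-f(\vartheta)\|\big]\le\eta.$$
The vectors $\xi_k,\xi_l$ are orthogonal in $L^2$ if $|k-l|\ge M$. Hence $\mathbb E\|\sum_{k\le n}\gamma_k\xi_k\|^2\le C\sum_{k\le n}\gamma_k^2\le C\Gamma_n$.

Moreover, $\Gamma_n^{-1}\sum_{k\le n}\gamma_ku_k=(\Theta_0-\Theta_n)/\Gamma_n$ is bounded and tends to zero in probability on $E$. Averaging with the weights $\gamma_k/\Gamma_n$ therefore gives $\mathbb E[\mathbb 1_E\|f(\vartheta)\|]\le\eta$. As $\eta$ is arbitrary, the claim follows. ∎

**Lemma 2.3.** *Assume $\gamma_n\log n\to0$. Let $F\in C^2(\mathbb R^{d+K})$ have bounded first and second derivatives on $D_R$. Then, almost surely on $\{\Theta_n\in D_R\text{ for all large }n\}$, for every $\zeta>0$ there is $n_1$ such that for all $n>n'\ge n_1$*
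$$\Big|F(\Theta_n)-F(\Theta_{n'})+\sum_{k=n'+1}^n\gamma_k\langle\nabla F,f\rangle(\Theta_{k-1})\Big|\le\zeta(1+\Gamma_n-\Gamma_{n'}).$$

*Proof.* It suffices to treat a fixed $\zeta$. Apply Lemma 2.1 with $\eta$ so small that $\eta\sup_{D_R}\|\nabla F\|\le\zeta/4$. For $k>M$ put $e_k=\mathbb 1_{D_R}(\Theta_{k-M})\langle\nabla F(\Theta_{k-M}),\xi_k\rangle$, and put $e_k=0$ otherwise. The increments of $\Theta_k$ tend to zero. On the given event, Taylor's formula thus gives for all large $k$
$$\big|F(\Theta_k)-F(\Theta_{k-1})+\gamma_k\langle\nabla F,f\rangle(\Theta_{k-1})+\gamma_ke_k\big|\le\zeta\gamma_k/2.$$

Split $\mathbb N$ into consecutive blocks on each of which $\sum\gamma_k\in[1,1+\sup_k\gamma_k]$. All indices in the $l$-th block are at least $l$, so $\sum\gamma_k^2=o(1/\log l)$ on that block. Along each residue class modulo $M$, the $e_k$ are bounded martingale differences. By the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the largest absolute partial sum of $\gamma_ke_k$ within the $l$-th block tends to zero almost surely. The interval $(n',n]$ meets at most $2+\Gamma_n-\Gamma_{n'}$ blocks, which proves the claim. ∎

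## 3 Expansions for the Adam vector field

In this section we write $\Phi(G)$ as a multiple of $\mathbb E[G]$ plus a correction of order $\delta$ that is governed by a third moment. Proposition 3.3 treats $\beta\to1$, and Proposition 3.5 treats $J\to\infty$. From now on, constants do not depend on $\beta$ or $J$ unless the hyperparameters have been fixed. Quotients $0/0$ are read as $0$.

### 3.1 Negative moments and a Gaussian constant

**Lemma 3.1.** *There is $q\in(0,1)$, depending only on $\beta_*$, with the following property. If $t>0$ and $Y_0,Y_1,\dots$ are i.i.d. with $\mathbb P(|Y_0|\le t)\le q/2$, then for all $j$ and $\beta$*
$$\mathbb E\Big[\Big(\sum_{i\ne j}\beta_iY_i^2\Big)^{-1}\Big]\le\frac3{q^2t^2}.$$

*Proof.* Let $Q=\lceil(1-\beta)^{-1}\rceil$ and $q=\inf_{\beta\in[\beta_*,1)}\beta^Q>0$. For $c\in\{0,\dots,Q-1\}$ let $I_c$ be the least $l\ge0$ with $c+lQ\ne j$ and $|Y_{c+lQ}|>t$. Then $\mathbb P(I_c\ge l)\le(q/2)^{l-1}$, so $\mathbb E[q^{-I_c}]\le3/q$. Moreover,
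$$\sum_{i\ne j}\beta_iY_i^2\ge qt^2\,\frac1Q\sum_cq^{I_c}.$$
Jensen's inequality for $s\mapsto1/s$ completes the proof. ∎

Let $N=(N_j)_{j\ge0}$ be independent standard normal random variables, and define
$$\mathfrak c(\beta)=\frac16\sum_j\alpha_j\,\mathbb E\big[(N_j^4-3N_j^2)\,|N|_\beta\big].\tag{3.1}$$

**Lemma 3.2.** *The ratio $\mathfrak c(\beta)/(1-\beta)$ lies between two positive constants on $[\beta_*,1)$, and it tends to $1/2$ as $\beta\to1$.*

*Proof.* Given $(N_i)_{i\ne j}$, we have $|N|_\beta=\varphi(N_j^2)$ with $\varphi$ strictly increasing. As $\mathbb E[N_j^4-3N_j^2]=0$, the $j$-th expectation in (3.1) equals $\mathbb E[N_j^2(N_j^2-3)(\varphi(N_j^2)-\varphi(3))]>0$. Also $\mathfrak c$ is continuous, since $\beta\mapsto|N|_\beta$ is continuous in $L^2$.

Let $s_j=(\sum_{i\ne j}\beta_iN_i^2)^{1/2}$, which is independent of $N_j$. Subtracting $s_j$ from $|N|_\beta$ in (3.1) gives
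$$\mathfrak c(\beta)=\frac16\sum_j\alpha_j\beta_j\,\mathbb E\Big[\frac{N_j^6-3N_j^4}{|N|_\beta+s_j}\Big].\tag{3.2}$$
By Lemma 3.1 the integrands are bounded in $L^2$, uniformly in $j$ and $\beta$. As $\beta\to1$, both $|N|_\beta$ and $s_j$ tend to $1$ in probability. So each expectation tends to $(15-9)/2=3$, and the limit follows by dominated convergence in $j$. ∎

### 3.2 Second moment parameter close to one

**Proposition 3.3.** *Let $B\ge1$. For every random variable $G$ with $s=(\mathbb E[G^2])^{1/2}$ and $|G|\le B\min\{1,s\}$ there are numbers $W,T'$ such that $\Phi(G)=W\,\mathbb E[G]-(1-\beta)T'$ and*
$$\Big|W-\frac1{\varepsilon+s}\Big|+\Big|T'-\frac{\mathbb E[G^3]}{2s(\varepsilon+s)^2}\Big|\le C\sqrt{1-\beta},$$
*where $C$ depends only on $\alpha,\varepsilon,B$.*

*Proof.* We may assume $s>0$. Let $h=1-\beta$, let $X_j$ be independent copies of $G$, and put $v=\sum_j\beta_jX_j^2$ and $v_j=v-\beta_jX_j^2$. Then $v_j$ is almost surely positive and independent of $X_j$. With
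$$\Psi(v',v)=\big[(\sqrt{v'}+\sqrt v)(\varepsilon+\sqrt{v'})(\varepsilon+\sqrt v)\big]^{-1}$$
we have $(\varepsilon+\sqrt v)^{-1}=(\varepsilon+\sqrt{v_j})^{-1}-\beta_jX_j^2\Psi(v_j,v)$. This gives the representation with
$$W=\sum_j\alpha_j\,\mathbb E\big[(\varepsilon+\sqrt{v_j})^{-1}\big],\qquad T'=\sum_j\alpha_j\beta^j\,\mathbb E\big[X_j^3\Psi(v_j,v)\big].$$

We have $\mathbb E[(v-s^2)^2]\le hB^4s^4$ and $|v-v_j|\le hB^2s^2$. Hence $\mathbb E[(v_j-s^2)^2]\le4hB^4s^4$. Since $|\sqrt{v_j}-s|\le|v_j-s^2|/s$, the bound for $W$ follows.

The event $\{v_j<s^2/2\}$ has probability at most $16hB^4$. On it we use $\sqrt v\ge\sqrt{\beta_j}|X_j|$ to get $\beta^j|X_j|^3\Psi(v_j,v)\le B^2\varepsilon^{-2}h^{-1/2}$. We also have $|X_j|^3\Psi(s^2,s^2)\le B^3\varepsilon^{-2}$.

On the complementary event we use that both partial derivatives of $\Psi$ are bounded by $2\varepsilon^{-2}s^{-3}$ on $[s^2/2,\infty)^2$, while $|X_j|^3\le B^3s^3$. Together these estimates give
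$$\beta^j\,\mathbb E\big[|X_j|^3\,|\Psi(v_j,v)-\Psi(s^2,s^2)|\big]\le C\sqrt h .$$
Finally, $\sum_j\alpha_j\beta^j=1+O(h)$ and $\Psi(s^2,s^2)=[2s(\varepsilon+s)^2]^{-1}$. ∎

### 3.3 Large mini-batches

We use the $L^1$ form of the Berry–Esseen theorem (see [2]). It states that if $X_i$ are independent and centred with $\sum_i\mathbb E[X_i^2]=1$, then $\sum_iX_i$ can be coupled with a standard normal variable at $L^1$-distance at most $C\sum_i\mathbb E|X_i|^3$. The next lemma is a standard consequence of this and of Lindeberg's method.

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_J$ be i.i.d. with mean $0$, variance $1$, and $|\xi_1|\le B$. Let $Y=J^{-1/2}\sum_i\xi_i$, and let $H\in C^4(\mathbb R)$ be odd with bounded fourth derivative. Then, with $C$ depending only on $B$,*
$$\Big|\mathbb E[H(Y)]-\frac{\mathbb E[\xi_1^3]}{6\sqrt J}\,\mathbb E\big[(N_0^3-3N_0)H(N_0)\big]\Big|\le\frac CJ\sup|H^{(4)}|.$$

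*Proof.* Take $N$ independent of the $\xi_i$, and let $Y^{(i)}=J^{-1/2}(\xi_1+\dots+\xi_{i-1}+N_{i+1}+\dots+N_J)$. Replacing the summands one at a time and using Taylor's formula gives
$$\mathbb E[H(Y)]-\mathbb E[H(N_0)]=\frac{\mathbb E[\xi_1^3]}{6J^{3/2}}\sum_{i=1}^J\mathbb E[H'''(Y^{(i)})]+O\big(J^{-1}\sup|H^{(4)}|\big).$$
The quoted theorem, applied to $Y^{(i)}+J^{-1/2}N_i$, gives $|\mathbb E[H'''(Y^{(i)})]-\mathbb E[H'''(N_0)]|\le CJ^{-1/2}\sup|H^{(4)}|$. Finally, $\mathbb E[H(N_0)]=0$, and Gaussian integration by parts gives $\mathbb E[H'''(N_0)]=\mathbb E[(N_0^3-3N_0)H(N_0)]$. ∎

**Proposition 3.5.** *Let $B\ge1$. Let $g$ be a random variable with mean $a$, standard deviation $\sigma$, $|g|\le B$, and $|g-a|\le B\sigma$. Let $G$ be the average of $J$ independent copies of $g$. Then $\Phi(G)=Wa-\delta T$ with numbers $W,T$ such that*
$$\Big|W-\frac1{\varepsilon+|a|}\Big|+\Big|T-\frac{\mathbb E[(g-a)^3]}{\varepsilon^2\sigma}\Big|\to0\qquad\text{as }J\to\infty,$$
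*uniformly in $g$ and in $\beta\in[\beta_*,1)$.*

*Proof.* We may assume $\sigma>0$. Let $r=\sigma J^{-1/2}$, and let $Y=(Y_j)$ be a sequence of independent copies of $(G-a)/r$.

*Step 1: removing the mean.* Let $\mathbf 1=(1,1,\dots)$ and $x_t=ta\mathbf 1+rY$ for $t\in[0,1]$. Almost surely $Y$ is not a constant sequence, so $x_t\ne0$. Then $\frac{d}{dt}U(x_t)=a\,d_t$ with
$$d_t=\frac1{\varepsilon+|x_t|_\beta}-\frac{m(x_t)\langle x_t,\mathbf 1\rangle_\beta}{|x_t|_\beta(\varepsilon+|x_t|_\beta)^2}.$$
Since $m(x_t)\langle x_t,\mathbf 1\rangle_\beta=|x_t|_\beta^2-r\langle x_t,Y\rangle_\beta+r\,m(Y)\langle x_t,\mathbf 1\rangle_\beta$, we obtain
$$\big|d_t-\varepsilon(\varepsilon+t|a|)^{-2}\big|\le Cr\big(|Y|_\beta+|m(Y)|\big).$$
Both $\mathbb E|Y|_\beta$ and $\mathbb E|m(Y)|$ are at most $1$. Hence $\Phi(G)-\Phi(G-a)=Wa$ with $W=\mathbb E\int_0^1d_t\,dt=(\varepsilon+|a|)^{-1}+O(J^{-1/2})$.

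*Step 2: normal approximation.* Put $\chi(t)=t/(\varepsilon+rt)$, $V_j=\sum_{i\ne j}\beta_iY_i^2$, $\phi_j(y)=(V_j+\beta_jy^2)^{1/2}$, and $H_j(y)=y\chi(\phi_j(y))$. Since $\mathbb E[m(Y)]=0$ and $(\varepsilon+rt)^{-1}=\varepsilon^{-1}(1-r\chi(t))$,
$$\Phi(G-a)=-\frac{r^2}\varepsilon\sum_j\alpha_j\,\mathbb E[H_j(Y_j)].\tag{3.3}$$

For $1\le k\le4$ we have $|\chi^{(k)}(t)|\le Ct^{1-k}$ and $|\phi_j^{(k)}|\le C\beta_j^{k/2}\phi_j^{1-k}$. The chain rule gives $|(\chi\circ\phi_j)^{(k)}|\le C\beta_j^{k/2}\phi_j^{1-k}$. As $\sqrt{\beta_j}|y|\le\phi_j(y)$, it follows that $\sup|H_j^{(4)}|\le C(1-\beta)/V_j$.

Couple $Y$ and $N$ so that the pairs $(Y_i,N_i)$ are i.i.d. with $\mathbb E|Y_i-N_i|\le CJ^{-1/2}$. For large $J$, Lemma 3.1 then applies with a fixed $t$ and gives $\mathbb E[1/V_j]\le C$. Let $\kappa_3=\mathbb E[(g-a)^3]/\sigma^3$. Lemma 3.4, applied conditionally on $V_j$, yields
$$\mathbb E[H_j(Y_j)]=\frac{\kappa_3}{6\sqrt J}\,\mathbb E\big[(N_j^4-3N_j^2)\chi(\phi_j(N_j))\big]+O\Big(\frac{1-\beta}J\Big).\tag{3.4}$$

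*Step 3: the main term.* Let $t_j=\phi_j(N_j)$ and $t_j'=\sqrt{V_j}$. Subtracting $\chi(t_j')$, which is independent of $N_j$, shows that the expectation on the right of (3.4) equals
$$\beta_j\,\mathbb E\Big[\frac{\varepsilon\,(N_j^6-3N_j^4)}{(t_j+t_j')(\varepsilon+rt_j)(\varepsilon+rt_j')}\Big].\tag{3.5}$$

The fourth moments of $Y_i$ are bounded, so $\mathbb E[|Y-N|_\beta^2]=\mathbb E[(Y_0-N_0)^2]\to0$. Both $\big|t_j-|N|_\beta\big|$ and $|t_j'-s_j|$ are at most $|Y-N|_\beta$. Moreover $r\to0$, and $|N|_\beta$ and $1/s_j$ are bounded in $L^2$. Thus the integrand in (3.5) differs from $\varepsilon^{-1}$ times the integrand in (3.2) by a term that tends to zero in probability, uniformly in $j$, $\beta$, and $g$. Both integrands are bounded in $L^2$, so this convergence also holds in $L^1$.

Combining (3.2)–(3.5) gives
$$\Phi(G-a)=-J^{-3/2}\big(\varepsilon^{-2}\sigma^2\kappa_3\,\mathfrak c(\beta)+(1-\beta)\,o(1)\big).$$
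Lemma 3.2 completes the proof. ∎

## 4 Non-degeneracy for almost all data

In this section we show that for almost all data the quantity $A_J$ in (1.2) is non-zero at every critical point. It depends only on the *prediction* $p(\theta)=(p_k(\theta,x))_{k,x}$ and on the law $\nu$ of $(X,Y)$, so we write $A_J(p,\nu)$. All entries of $p$ lie in $(0,1)$. Hence $\sigma_k>0$, and $A_J$ is real analytic.

**Definition 4.1.** The pair $(\mu,\lambda)$ is *non-degenerate* if

(a) any two critical points of $\mathcal L$ with the same value of $\mathcal L$ have the same prediction, and

(b) $A_J(p(\theta),\mu)\ne0$ for all critical points $\theta$ of $\mathcal L$ and all $J\in\mathbb N\cup\{\infty\}$.

### 4.1 Calibrated predictions

The following lemma is where the main theorems use $K\ge3$.

**Lemma 4.2.** *Let $q$ be a probability vector with $K$ positive entries. Suppose that under $\nu$ the label has law $q$ and $p(X)=q$ almost surely. Then $A_J(p,\nu)<0$ for all $J\in\mathbb N\cup\{\infty\}$.*

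*Proof.* We have $\sigma_k^2=q_k(1-q_k)$ and $\mathbb E[g_k^3]=-(1-2q_k)\sigma_k^2$. Hence $A_J=-\sum_kh(q_k)$ with
$$h(t)=\frac{(1-2t)\sqrt{t(1-t)}}{\varepsilon+J^{-1/2}\sqrt{t(1-t)}}.$$
If all $q_k\le\frac12$, then all terms $h(q_k)$ are non-negative, and at least one is positive because $K\ge3$.

Otherwise, say $q_1>\frac12$, and put $t=1-q_1$. Since $K\ge3$, we have $q_k<t$ for all $k\ge2$. The function $s\mapsto h(s)/s$ is strictly decreasing on $(0,\frac12)$. Therefore
$$\sum_{k\ge2}h(q_k)>\sum_{k\ge2}q_k\frac{h(t)}t=h(t)=-h(q_1).\qquad∎$$

### 4.2 A Hamilton–Jacobi equation for the critical values

The prediction at a critical point need not be calibrated. However, as functions of the data, the critical values solve a first order equation whose characteristics lead to calibrated data. This lets us apply Lemma 4.2.

**Proposition 4.3.** *Almost every pair $(\mu,\lambda)$ is non-degenerate.*

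*Proof.* We drop the normalization of $\mu$ and let $u=(\mu,\lambda)$ range over $\mathcal U=(0,\infty)^{\mathcal Z}\times(0,\infty)$. Put
$$\mathbf l(\theta)=\big((-\log p_y(\theta,x))_{(x,y)\in\mathcal Z},\,P(w)\big),\qquad \mathcal L_u(\theta)=\langle u,\mathbf l(\theta)\rangle.$$
We evaluate $A_J$ at $\mu/|\mu|$, where $|\mu|$ is the total mass. Conditions (a) and (b) are invariant under $u\mapsto tu$ for $t>0$. By Fubini's theorem it therefore suffices to prove them for almost every $u\in\mathcal U$.

*Step 1: charts.* The zero set of a real analytic map is a countable union of real analytic submanifolds (see [1]). Decompose $\{(\theta,u)\colon\nabla\mathcal L_u(\theta)=0\}$ in this way, and apply Sard's theorem to the projection of each submanifold to $\mathcal U$. This gives a null set outside of which every $u$ is a regular value of all these projections.

By the local form of submersions, the regular points are covered by countably many charts
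$$\{(\theta(u,s),u)\colon u\in O,\ s\in O'\}.$$
Here $O\subseteq\mathcal U$ and $O'$ are open balls, $O'$ may be a point, and $\theta(\cdot,\cdot)$ is analytic.

In such a chart let $F(u,s)=\langle u,\mathbf l(\theta(u,s))\rangle$. Since $\theta(u,s)$ is critical for $\mathcal L_u$, we have $\nabla_sF=0$ and $\nabla_uF=\mathbf l(\theta(u,s))$. So $F=F(u)$. The prediction also depends only on $u$, and it is given by
$$p^u_y(x)=\exp\Big(-\frac{\partial F}{\partial\mu(x,y)}(u)\Big).\tag{4.1}$$

*Step 2: condition (a).* For two charts with functions $F$ and $\tilde F$, the set $\{F=\tilde F,\ \nabla F\ne\nabla\tilde F\}$ is a hypersurface and hence null. There are countably many pairs of charts. By (4.1), condition (a) holds for almost every $u$.

*Step 3: condition (b).* Fix a chart and $J$. The function $u\mapsto A_J(p^u,\mu/|\mu|)$ is analytic on the ball $O$. Its zero set is therefore null unless it vanishes identically. We show that it does not.

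Fix $x\in\mathcal X$. By (4.1),
$$\sum_{y=1}^K\exp\Big(-\frac{\partial F}{\partial\mu(x,y)}\Big)=1\qquad\text{on }O.$$
Let $\nu(u)$ be the vector with entries $p^u_y(x)$ at the positions $(x,y)$, $y=1,\dots,K$, and with all other entries zero. Differentiating the equation gives $\nabla^2F(u)\,\nu(u)=0$. Hence $\nabla F$ is constant along the integral curves of the vector field $\nu$. By (4.1), so are $p^u$ and $\nu(u)$.

Now fix $u=(\mu,\lambda)\in O$, and write $p=p^u$ and $\nu=\nu(u)$. The integral curve through $u$ is the line $u+t\nu$, and $p^{u+t\nu}=p$ for small $t$. Viewed as a distribution on $\mathcal Z$, the vector $\nu$ has input $x$ and a label with law $p(x)$. The function
$$t\longmapsto A_J\Big(p,\frac{\mu+t\nu}{|\mu|+t}\Big)$$
is analytic on $(0,\infty)$. As $t\to\infty$ it tends to $A_J(p,\nu)$, which is negative by Lemma 4.2. So it cannot vanish for all small $t>0$, which is what we had to show.

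A countable union over the charts and over $J$ completes the proof. ∎

## 5 Non-convergence for general architectures

In this section we show that every non-degenerate pair $(\mu,\lambda)$ has the property stated in Theorem 1.4. We fix such a pair and $R>0$. We write $D=D_R$, and $\mathcal C$ for the set of values of $\mathcal L$ at its critical points in $D$. A *shift* adds the same constant to all $b_k$. Shifts leave $p$, $\mathcal L$, $\nabla\mathcal L$, and $f$ unchanged.

### 5.1 A drift inequality

**Lemma 5.1.** *Every sequence in $D$ along which $\nabla\mathcal L\to0$ has a subsequence which, after shifts, converges to a critical point in $D$. The set $\mathcal C$ is finite.*

*Proof.* Shift so that $\max_kb_k=0$. If $b_k\to-\infty$ along a subsequence, then $p_k\to0$, because $\mathcal N$ is bounded on $D$. Then $\partial_{b_k}\mathcal L=\mathbb E[p_k(\theta,X)]-\pi_k\to-\pi_k\ne0$, a contradiction. So the shifted sequence is bounded, which proves the first claim.

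In particular, the critical points in $D$ with $\max_kb_k=0$ form a compact set. A real analytic function takes only finitely many values at its critical points in a compact set [14]. ∎

For each $v\in\mathcal C$ choose a critical point $\theta_v\in D$ with $\mathcal L(\theta_v)=v$. Let $\Delta>0$ be so small that distinct elements of $\mathcal C$ are more than $5\Delta$ apart.

**Proposition 5.2.** *Let $\eta\in(0,1)$. There exists $\delta_0>0$ such that for all $\beta,J$ with $(1-\beta)/J<\delta_0$ there are $c,\Lambda>0$ and probability vectors $a^v\in\mathbb R^K$, $v\in\mathcal C$, with the following properties.*

*(i) On $D\cap\{\operatorname{dist}(\mathcal L,\mathcal C)\ge\Delta\}$ it holds that $\langle\nabla\mathcal L,f\rangle\ge c$.*

*(ii) For each $v\in\mathcal C$ it holds on $D\cap\{|\mathcal L-v|\le2\Delta\}$ that*
$$\Big|\sum_ka_k^vf_{d+k}+\delta S_J(\theta_v)\Big|\le\eta\,\delta\,|S_J(\theta_v)|+\Lambda\langle\nabla\mathcal L,f\rangle .$$

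*(iii) The field $f$ has no zero in $D$.*

*Proof.* At a zero of $f$ in $D$, item (i) gives $|\mathcal L-v|<\Delta$ for some $v$. Item (ii) then contradicts $S_J(\theta_v)\ne0$. So only (i) and (ii) need a proof.

We show that they hold eventually in each of the following regimes:

(A) $J$ is fixed and $\beta\to1$;

(B) $J\to\infty$, uniformly in $\beta$.

This suffices, since (B) covers all but finitely many $J$. In both regimes $\delta\to0$. Put $\bar J=J$ in (A) and $\bar J=\infty$ in (B).

*Step 1: expansion.* Let $\mu_0$ be the smallest positive weight of $\mu$. A component of $\nabla_\theta\ell(\theta,Z_{1,1})$ takes each of its values with probability at least $\mu_0$. A component of $G_1(\theta)$ does so with probability at least $\mu_0^J$. Both are bounded on $D$. Hence Proposition 3.3 applies in (A), and Proposition 3.5 applies in (B), with $B$ independent of $\theta\in D$. Using Lemma 3.2 in (A), we obtain
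$$f_i=W_i\,\partial_i\mathcal L-\delta T_i,\qquad W_i\to\bar W_i,\quad T_i\to\bar T_i\quad\text{uniformly on }D.\tag{5.1}$$
In (A) the limits are $(\varepsilon+s)^{-1}$ and $J^{3/2}\mathbb E[G^3]/(s(\varepsilon+s)^2)$ with $G=G_1^{(i)}(\theta)$. In (B) they are the limits in Proposition 3.5. In both cases $\bar W_i$ lies between two positive constants and $\bar T_i$ is bounded.

Since $\partial_{b_k}\ell=g_k$, the limits $\bar W_{d+k}$ and $\bar T_{d+k}$ are continuous functions of the prediction alone. At a critical point $\mathbb E[g_k]=0$, so that $s=\sigma_kJ^{-1/2}$ and $\mathbb E[G^3]=J^{-2}\mathbb E[g_k^3]$. Thus, in both regimes and with $\omega_k=\varepsilon+\sigma_k\bar J^{-1/2}$,
$$\bar W_{d+k}=\frac1{\omega_k},\qquad \bar T_{d+k}=\frac{\mathbb E[g_k^3]}{\sigma_k\omega_k^2}\qquad\text{at critical points.}\tag{5.2}$$

*Step 2: item (i).* Write $y=\|\nabla\mathcal L\|$. By (5.1) and Young's inequality there are $c_1,C_1>0$ such that eventually
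$$\langle\nabla\mathcal L,f\rangle\ge c_1y^2-C_1\delta^2\qquad\text{on }D.\tag{5.3}$$
By Lemma 5.1, $y$ is bounded away from zero on the set in (i). This proves (i).

*Step 3: item (ii).* Fix $v$ and evaluate $\omega_k$ at $\theta_v$. Put $a_0=1/\sum_k\omega_k$ and $a_k=a_k^v=a_0\omega_k$. Since $\sum_k\partial_{b_k}\mathcal L=0$, (5.1) gives
$$\sum_ka_kf_{d+k}+\delta S_J(\theta_v)=\sum_k(a_kW_{d+k}-a_0)\,\partial_{b_k}\mathcal L-\delta\Big(\sum_ka_kT_{d+k}-S_J(\theta_v)\Big).$$
So the left side of (ii) is at most $e\cdot(y+\delta)$, where
$$e=\sum_k|a_kW_{d+k}-a_0|+\Big|\sum_ka_kT_{d+k}-S_J(\theta_v)\Big|.$$

The function $e$ converges uniformly on $D$ to a bounded continuous function of the prediction. By (5.2) this limit vanishes at $p(\theta_v)$. By Lemma 5.1 and Definition 4.1(a), the prediction tends to $p(\theta_v)$ as $y\to0$ within $D\cap\{|\mathcal L-v|\le2\Delta\}$. Hence for each $\zeta>0$ there is $y_0>0$ such that, eventually, $e\le\zeta$ at all points of this set with $y\le y_0$. Also, eventually $e\le C_2$ on all of $D$.

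The numbers $S_J(\theta_v)$ are non-zero and converge to $S_\infty(\theta_v)\ne0$. Hence $\eta'=\eta\inf_{J,v}|S_J(\theta_v)|$ is positive. Put $\Lambda=\eta'/(2C_1\delta)$ and $c_2=c_1\eta'/(2C_1)$. By (5.3), the right side of (ii) is at least
$$\tfrac12\eta'\delta+c_2y^2/\delta .$$
Choose $\zeta$ with $\zeta+\zeta^2/(4c_2)\le\eta'/2$. If $y\le y_0$, then (ii) follows from $\zeta y\le c_2y^2/\delta+\delta\zeta^2/(4c_2)$. If $y>y_0$, then $C_2(y+\delta)\le c_2y^2/\delta$ once $\delta$ is small. ∎

### 5.2 Non-convergence and divergence

**Theorem 5.3.** *Every non-degenerate pair $(\mu,\lambda)$ has the property stated in Theorem 1.4.*

*Proof.* Choose $\Delta\le\eta/2$, take $\delta_0$ from Proposition 5.2, and fix $\beta,J$ with $(1-\beta)/J<\delta_0$. Item (i) follows from Lemma 2.2 and Proposition 5.2(iii).

For item (ii), fix a path which eventually stays in $D$ and which satisfies the conclusion of Lemma 2.3 for $F=\mathcal L$ and $F=b_1,\dots,b_K$. Write $\mathcal L_n=\mathcal L(\Theta_n)$ and $I=\{t\colon\operatorname{dist}(t,\mathcal C)\ge\Delta\}$. Note that $\mathcal L_n-\mathcal L_{n-1}\to0$.

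*Step 1: the risk settles near one critical value.* Take $\zeta<\min\{c,\Delta\}/2$ in Lemma 2.3. Suppose that $n'$ is large and $\mathcal L_k\in I$ for $n'\le k<n$. Then Proposition 5.2(i) gives
$$\mathcal L_n\le\mathcal L_{n'}+\zeta-\tfrac c2(\Gamma_n-\Gamma_{n'}).\tag{5.4}$$
Since $\mathcal L$ is bounded below on $D$, we have $\mathcal L_n\notin I$ infinitely often. So there is $v\in\mathcal C$ with $|\mathcal L_n-v|<\Delta$ infinitely often.

At late times $\mathcal L_n$ cannot cross an interval $[t,t+\Delta]\subseteq I$ upwards. Indeed, it would enter the interval below $t+\Delta/2$, and by (5.4) it could then gain at most $\zeta<\Delta/2$ up to and including its exit. Apply this to $[v+\Delta,v+2\Delta]$ and $[v-2\Delta,v-\Delta]$. After a late visit to $(v-\Delta,v+\Delta)$, the sequence cannot exceed $v+2\Delta$. Nor can it drop below $v-2\Delta$, because it could not return. Hence $|\mathcal L_n-v|\le2\Delta\le\eta$ for all large $n$.

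*Step 2: the biases drift.* Since $\mathcal L_n$ is bounded, Lemma 2.3 gives
$$\frac1{\Gamma_n}\sum_{j\le n}\gamma_j\langle\nabla\mathcal L,f\rangle(\Theta_{j-1})\to0,\qquad \frac1{\Gamma_n}\Big(b_{n,k}+\sum_{j\le n}\gamma_jf_{d+k}(\Theta_{j-1})\Big)\to0.$$
Averaging Proposition 5.2(ii) along the path therefore yields
$$\limsup_{n\to\infty}\Big|\frac1{\Gamma_n}\sum_ka_k^vb_{n,k}-\delta S_J(\theta_v)\Big|\le\eta\,\delta\,|S_J(\theta_v)|.$$

On $D$ we have $-\log p_y(\theta,x)\ge\max_kb_k-b_y-C$. Every class has positive probability and $\mathcal L_n$ is bounded, so the differences $b_{n,k}-b_{n,l}$ are bounded. The last display thus holds with the weighted mean replaced by any single $b_{n,k}$. This is item (ii) with $\theta^*=\theta_v$. ∎

Theorem 1.4 follows from Theorem 5.3 and Proposition 4.3.

## 6 Non-convergence for specific models

In this section we remove the radius $R$ for the models in Theorems 1.2 and 1.3. Logistic regression is the case $L=1$ of the network in Theorem 1.3. We call $(W_l,B_l)$ layer $l$ for $l<L$, and $W_L$ layer $L$.

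### 6.1 A priori bounds

The next lemma uses a coordinatewise coercivity of the kind assumed in [6], one layer at a time.

**Lemma 6.1.** *For the network and penalty of Theorem 1.3 and every $\lambda>0$ there is $R>0$, independent of $\beta$, $J$, $\Theta_0$, and $(\gamma_n)$, with the following properties.*

*(i) Every zero of $f$ lies in $D_R$.*

*(ii) If $\gamma_n\to0$, then $\limsup_n\|w_n\|<R$.*

*Proof.* The inputs, $\mathbb A$, and $\mathbb A'$ are bounded. For a coordinate $i$ in layer $l$, the chain rule therefore gives $|\partial_i\ell-\lambda w^{(i)}|\le C\prod_{j>l}(1+\|W_j\|)$. So we can choose $R_L,\dots,R_1$ successively such that
$$|\partial_i\ell-\lambda w^{(i)}|\le\lambda R_l-1\qquad\text{for all $i$ in layer $l$}\tag{6.1}$$
whenever all coordinates in each layer $j>l$ are at most $R_j+1$ in absolute value. Put $R=\sqrt d\,(\max_lR_l+2)$.

(i) If (6.1) holds and $\pm w^{(i)}\ge R_l$, then $\pm\partial_i\ell\ge1$ for all data, and so $\pm f_i>0$. By downward induction on $l$, every zero of $f$ satisfies $|w^{(i)}|<R_l$ in layer $l$.

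(ii) Fix the hyperparameters and a path. We show by downward induction that eventually $|w_n^{(i)}|\le R_l+1$ in layer $l$. By the induction hypothesis, (6.1) holds at $\Theta_n$ for all large $n$.

Suppose that $w_{n-1}^{(i)}\ge R_l+\frac12$. The increments are bounded, so $x_j^{n,i}\ge-C(1+j)$ for all $j$, with $C$ depending on the path. The increments also tend to zero. So for fixed $M$ and large $n$ we have $x_j^{n,i}\ge1$ for all $j<M$. If $M$ is large enough, this gives
$$\mathbb M_n^{(i)}\ge1-\alpha^M-C\sum_{j\ge M}\alpha_j(1+j)\ge\tfrac12 .$$
The same argument applies with the opposite sign.

Thus at late times $w_n^{(i)}$ moves towards zero whenever $|w_{n-1}^{(i)}|\ge R_l+\frac12$. In particular $w_n^{(i)}$ is bounded, and hence so is $\mathbb V_n^{(i)}$. Each such move therefore has length at least $c\gamma_n$ for some $c>0$. Since $\Gamma_n\to\infty$ and the increments tend to zero, eventually $|w_n^{(i)}|\le R_l+1$. ∎

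### 6.2 Deep ANNs

*Proof of Theorem 1.3.* By Proposition 4.3 we may assume that $(\mu,\lambda)$ is non-degenerate. Apply Theorem 5.3 with $\eta=\frac12$ and with $R$ from Lemma 6.1.

Suppose that $\Theta_n$ converges in probability on an event $E$. By Lemma 2.2 and Lemma 6.1(i), the limit lies in $D_R$ almost surely on $E$. So $\mathbb P(E)=0$ by Theorem 5.3. If the infimum in (1.1) were zero, the triangle inequality would make $(\Theta_n)$ a Cauchy sequence in probability, and it would converge in probability. This proves item (i).

Item (ii) follows from Lemma 6.1(ii) and Theorem 5.3. ∎

### 6.3 Multinomial logistic regression

*Proof of Theorem 1.2.* The preceding proof applies to every non-degenerate pair. It remains to show that $(\mu,\lambda)$ is non-degenerate for all but countably many $\lambda$.

On the subspace $\{\sum_kb_k=0\}$ the function $\mathcal L$ is coercive, because all $\pi_k$ are positive. Its Hessian in the direction $(w',b')$ equals $\lambda\|w'\|^2$ plus the expected variance of the entries of $w'X+b'$ under $p(\theta,X)$. This is positive definite on the subspace. Hence there is exactly one critical point $\theta_\lambda$ up to shifts, which gives Definition 4.1(a). By the implicit function theorem, $\theta_\lambda$ is analytic in $\lambda\in(0,\infty)$.

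The critical point equations read $\lambda w_\lambda=-\mathbb E[gX^\top]$ and $\mathbb E[p(\theta_\lambda,X)]=\pi$. As $\lambda\to\infty$, the first gives $w_\lambda\to0$, so $p_k(\theta_\lambda,x)/p_k(\theta_\lambda,x')\to1$ for all $x,x'$. The second then gives $p(\theta_\lambda,x)\to\pi$ for all $x$.

By Lemma 4.2, the analytic function $\lambda\mapsto A_J(p(\theta_\lambda),\mu)$ has a negative limit at infinity. It therefore has at most countably many zeros for each $J\in\mathbb N\cup\{\infty\}$. This gives Definition 4.1(b) outside a countable set. ∎

### 6.4 Mini-batches of size one

We close with a statement that needs neither generic data nor a threshold for $\beta$. It applies in particular to the default hyperparameters of Adam.

**Proposition 6.2.** *In Setting 1.1 let $J=1$. If $\Theta_n\to\vartheta$ in probability on an event $E$, then $\max_{k,x}p_k(\vartheta,x)>\frac12$ almost surely on $E$.*

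*Proof.* By Lemma 2.2 it suffices to show that $f(\theta)\ne0$ whenever all $p_k(\theta,x)\le\frac12$. Let $X_i$ be independent copies of $g_k$. Then $f_{d+k}(\theta)=\mathbb E[g_k\psi_k(|g_k|)]$, where
$$\psi_k(t)=\sum_j\alpha_j\,\mathbb E\Big[\Big(\varepsilon+\big(\beta_jt^2+\textstyle\sum_{i\ne j}\beta_iX_i^2\big)^{1/2}\Big)^{-1}\Big]$$
is positive and strictly decreasing on $[0,\infty)$.

The variable $g_k$ takes values in $(0,\frac12]\cup(-1,-\frac12]$. Hence $g_k\big(\psi_k(|g_k|)-\psi_k(\tfrac12)\big)\ge0$, with strict inequality when $p_k(\theta,X)<\frac12$. Since $K\ge3$, the latter holds for at least one $k$. Therefore
$$\sum_k\frac{f_{d+k}(\theta)}{\psi_k(1/2)}>\sum_k\mathbb E[g_k]=0.\qquad∎$$
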